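# A Short Proof of the Error Bound for Low-Rank and Sparse Multi-task Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-task learning (MTL) can exploit low rank and sparsity together by penalizing both the trace norm and the $\ell_1$-norm of the parameter matrix. Mei, Cao and Sun bounded the error of this estimator using two decompositions of the error matrix, a covering argument and a quoted estimate for Gaussian matrices. In this paper, we give a self-contained proof that needs none of these tools. It rests on two short lemmas, both proved by reflections, and it improves the factor $\sqrt{2r}$ in the bound to $\sqrt r$. The printed theorem needs corrections to its normalization and to its probability. We prove the corrected theorem and show by an example that neither correction can be avoided.

## 1 Introduction

In MTL, several related predictors are estimated at once. When the tasks form clusters and each cluster uses few features, the matrix of weight vectors is both low-rank and sparse. Mei, Cao and Sun [7] estimate it by least squares with one penalty for each structure. Their Theorem 1, whose proof fills most of their appendix, bounds the Frobenius error in terms of the rank $r$ and the number $q$ of nonzero entries. That theorem is our subject. Their optimization results are independent of it.

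The proof in [7] has five lemmas. It splits the error once along the singular subspaces of the true matrix and once along its support, and it takes an eigenvalue estimate and a covering argument from [9]. Two observations make all of this unnecessary:

- The trace norm of a matrix is its inner product with a suitable isometry. At most $r$ reflections turn an isometry suited to the error into one suited to the true matrix, so the error need not be split.
- Up to scaling, the noise term is a standard Gaussian matrix, just as each design matrix is. Reflections make such a matrix bidiagonal, so one scalar tail bound controls both noise and design.

This paper makes the following contributions:

- We prove the error bound using only elementary linear algebra and the Chernoff bound for a chi-square variable.
- We keep the regularization threshold and the constants $9$ and $432$ of [7], and we replace $\sqrt{2r}$ by $\sqrt r$.
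- We determine exactly when the probability printed in [7] is valid, and we prove it in all those cases.

## 2 Notations and Preliminaries

We write $\|\cdot\|_F$, $\|\cdot\|_*$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the Frobenius, trace, entrywise $\ell_1$ and operator norms. For vectors, $\|\cdot\|_2$ is the Euclidean norm. The number of nonzero entries of $A$ is $\|A\|_0$, its singular values are $\sigma_i(A)$, and $\langle A,D\rangle=\mathrm{Tr}(A^\top D)$. We use the elementary inequalities

$$\langle A,D\rangle\le\|A\|_2\|D\|_*,\qquad \|D\|_*\le\|D\|_1,\qquad \|D\|_F\le\sqrt{\mathrm{rank}(D)}\,\|D\|_2 .$$

A matrix is *standard Gaussian* if its entries are i.i.d. $\mathcal N(0,1)$. The length of a standard Gaussian vector in $\mathbb R^d$ is denoted by $\chi_d$.

For vectors $a,b$ of equal length, the *reflection taking $a$ to $b$* is

$$H=I-\frac{2(a-b)(a-b)^\top}{\|a-b\|_2^2},$$

with $H=I$ when $a=b$. It is orthogonal, it fixes every vector orthogonal to both $a$ and $b$, and $\mathrm{rank}(H-I)\le1$.

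## 3 Problem Formulation

There are $T$ tasks with $n$ samples each. The responses of task $t$ are $y_t=X_t^\top w_t^*+b_t$. The columns of $X_t\in\mathbb R^{p\times n}$ are $\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite, the entries of $b_t$ are $\mathcal N(0,\sigma_w^2)$ with $\sigma_w>0$, and all of these are independent. The true matrix $W^*=[w_1^*,\dots,w_T^*]$ satisfies $\mathrm{rank}(W^*)\le r$ and $\|W^*\|_0\le q$.

For $\lambda_1,\lambda_2\ge0$ and a normalization $\nu>0$, let $\hat W$ be any minimizer of

$$F(W)=\frac1\nu\sum_t\|y_t-X_t^\top w_t\|_2^2+R(W),\qquad R(W)=\lambda_1\|W\|_*+\lambda_2\|W\|_1. \tag{1}$$

The error is $\Delta=\hat W-W^*$, and the regularization threshold of [7] is

$$\lambda_0=\frac{24\sqrt{p+T}\,\sigma_w\sqrt{\sigma_{\max}(\Sigma)}}{n^{1/4}}.$$

**Theorem 1.** *Let $\nu=n$, $n\ge2p$ and $\lambda_1+\lambda_2\ge\lambda_0$. With probability at least*

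$$1-e^{-(p+T)\sqrt n}-6pT\,e^{-n/2592}, \tag{2}$$

*we have*

$$\|\Delta\|_F\le(2\lambda_1\sqrt r+2\lambda_2\sqrt q)\,\frac{9}{\sigma_{\min}(\Sigma)}. \tag{3}$$

*In particular, for any $\beta\in[0,1]$, the choice $\lambda_1=\beta\lambda_0$, $\lambda_2=(1-\beta)\lambda_0$ gives*

$$\|\Delta\|_F\le\big(\beta\sqrt r+(1-\beta)\sqrt q\big)\,\frac{432\sqrt{p+T}\,\sigma_w\sqrt{\sigma_{\max}(\Sigma)}}{\sigma_{\min}(\Sigma)\,n^{1/4}}. \tag{4}$$

The proof is in Section 7.1. Eq (3) and Eq (4) imply the two bounds of [7], which have $\sqrt{2r}$ in place of $\sqrt r$. The endpoints $\beta=0$ and $\beta=1$ correspond to the lasso and to trace norm regularization.

Our conventions are those of the proof in [7]. That proof attaches $\lambda_1$ to the trace norm, although Eq (1) of [7] has the opposite labels. It takes $\lambda_1+\lambda_2=\lambda_0$ for the second bound, and its undefined quantity $m_1+m_2$ stands for $p+T$. It assumes $n\ge2p$ in its Lemma 3. Its Lemma 4 also uses $n>16(p+T)$, which we do not need.

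## 4 Comparison with the Printed Statement

The theorem in [7] is printed with $\nu=nT$ and with probability

$$1-c_1e^{-c_2(p+T)\sqrt n} \tag{5}$$

for unspecified constants $c_1,c_2>0$. In that literal form it is false. The next result, proved in Section 7.2, accounts for both of our changes.

**Theorem 2.** *Let $\Sigma=I$, $\nu\ge n$, $\lambda_1=0$, $\lambda_2=\lambda\ge\sqrt2\,\sigma_w$ and $K>0$. Let the only nonzero entry of $W^*$ be $w^*_{11}=(K+1)\lambda$. Then*

$$P\big(\|\Delta\|_F>K\lambda\big)\ge\frac12\,P\Big(\chi_n^2<\frac{\nu}{4K+4}\Big).$$

Here $r=q=1$, and we may take $\lambda\ge\lambda_0$. The first bound of [7] then asserts an error below $26\lambda$, whichever way the penalties are labeled.

### 4.1 Normalization

Take $\nu=nT$, $T\ge216$ and $K=T/8-1\ge26$. Markov's inequality gives $P(\chi_n^2<2n)\ge1/2$. Hence the error exceeds $(T/8-1)\lambda$ with probability at least $1/4$, however large $n$ is, and the first printed bound fails. The cause is a factor $T$ lost in Eq (26) of [7].

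Theorem 1 still covers the estimator with $\nu=nT$, because multiplying its objective by $T$ gives Eq (1) with $\nu=n$ and weights $T\lambda_1,T\lambda_2$. For this estimator:

- Eq (4) holds unchanged when $\lambda_1=\beta\lambda_0/T$ and $\lambda_2=(1-\beta)\lambda_0/T$.
- Eq (3) holds with an extra factor $T$ whenever $\lambda_1+\lambda_2\ge\lambda_0/T$. The example shows that a factor of this order is necessary.

### 4.2 Probability

Now let $\nu=n$. Over any family of sizes $(n,p,T)$, the bounds hold with probability (5) and uniform constants *if and only if* $(p+T)/\sqrt n$ is bounded on that family.

For necessity, take $K=26$ in Theorem 2. The failure probability is at least $\frac12P(\chi_1^2<1/108)^n\ge\frac12e^{-3n}$. So Eq (5) forces $c_2(p+T)\sqrt n\le3n+\log(2c_1)$, which bounds $(p+T)/\sqrt n$.

For sufficiency, suppose $p+T\le C\sqrt n$. If $n\ge4C^2$, then $n\ge2p$ and Theorem 1 applies. Since $pT\le C^2n$ and $n\ge(p+T)\sqrt n/C$, Eq (2) implies Eq (5) with constants depending only on $C$. If $n<4C^2$, then $(p+T)\sqrt n<4C^3$, and enlarging $c_1$ makes the claim vacuous. Taking $C=p+T$ also covers the reading in which $c_1,c_2$ may depend on $p$ and $T$.

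Thus Theorem 1 gives the printed probability wherever it is true. A term exponential in $n$ also occurs in Eq (17) of [7], but is omitted from the statement there.

## 5 Related Work

Two earlier lines of argument are closest to ours. The first uses the rank-$2r$ decomposition of Recht, Fazel and Parrilo [11]. Negahban and Wainwright [9] apply it to the trace norm, and Chen and Ye [1] and Mei, Cao and Sun [7] apply it to the combined penalty. The second is that of Richard, Savalle and Vayatis [12], who follow Koltchinskii, Lounici and Tsybakov [6]. They treat denoising by describing the subdifferentials of both norms and splitting the noise accordingly. We keep the standard outline of these proofs, in which the penalty dominates the noise. As in [6, 12], we use first-order optimality to gain a factor of two. Our proof differs in its two main steps:

- **The penalty.** Lemma 1 replaces the decompositions and the subdifferentials. Its constant is $2\sqrt r$, against $2\sqrt{2r}$ in [7] and $(1+\sqrt2)\sqrt r$ in [12]. The inequality itself is not new: it follows from Mirsky's singular value inequality [8], which Oymak et al. [10] and recently Zhang [14] use to reduce matrix recovery to vector recovery. We prove it directly, without Mirsky's theorem. Aligning orthonormal vectors by reflections is classical [4], but we know of no earlier use of it for this inequality.
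- **The random matrices.** The usual Gaussian singular value bounds [2] rest on comparison inequalities for Gaussian processes and on concentration of measure. In [7], a separate covering argument is added for the noise. Our Lemma 2 serves both purposes. It is a finite-sample form of Silverstein's argument [13], which uses bidiagonalization [3], and its last step is Johnson's bound [5]. We include the whole proof.

## 6 Conclusion and Future Work

The error bound for low-rank and sparse MTL follows from a reverse triangle inequality and one estimate for Gaussian matrices, and reflections prove both. Like the original argument, ours needs each design matrix to be well conditioned. It would be interesting to find an equally short analysis for $n<p$, where further conditions on $r$ and $q$ are needed.

## 7 Appendix

### 7.1 Proof of Theorem 1

The first lemma limits the loss in the triangle inequality when one summand is low-rank and sparse.

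**Lemma 1.** *If $\mathrm{rank}(A)\le r$ and $\|A\|_0\le q$, then every $D\in\mathbb R^{p\times T}$ satisfies*

$$R(A)+R(D)-R(A+D)\le(2\lambda_1\sqrt r+2\lambda_2\sqrt q)\,\|D\|_F .$$

*Proof.* The quantity $|a|+|d|-|a+d|$ is at most $2|d|$ and vanishes when $a=0$. Summing over the entries and applying Cauchy–Schwarz gives the $\ell_1$ part.

For the trace norm, we may assume $p\ge T$ by transposing, and $r=\mathrm{rank}(A)$. Take singular value decompositions $A=\sum_{i\le r}\sigma_iu_iv_i^\top$ and $D=U\Lambda V^\top$, where $\Lambda$ and $V$ are $T\times T$. Then $S_0=UV^\top$ is an isometry with $\langle S_0,D\rangle=\|D\|_*$.

For $i=1,\dots,r$, let $S_i=H_iS_{i-1}$, where $H_i$ is the reflection taking $S_{i-1}v_i$ to $u_i$. By induction, $S_iv_j=u_j$ for all $j\le i$. Indeed, for $j<i$ the vector $u_j=S_{i-1}v_j$ is orthogonal to both $S_{i-1}v_i$ and $u_i$, so $H_i$ fixes it. Hence $S_r$ is an isometry with $\langle S_r,A\rangle=\|A\|_*$.

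Each step is a change of rank at most one. So $S_0-S_r$ has rank at most $r$ and operator norm at most $2$, which gives $\|S_0-S_r\|_F\le2\sqrt r$. Since $\|A+D\|_*\ge\langle S_r,A+D\rangle$, we obtain

$$\|A\|_*+\|D\|_*-\|A+D\|_*\le\langle S_0-S_r,D\rangle\le2\sqrt r\,\|D\|_F.\qquad\square$$

The second lemma will control both the design and the noise.

**Lemma 2.** *Let $G$ be a standard Gaussian $k\times m$ matrix with $k\le m$, and let $s>0$. With probability at least $1-4ke^{-s^2/2}$, all $k$ singular values of $G$ lie within $\sqrt k+2s$ of $\sqrt m$.*

*Proof.* The Chernoff bound for $P(\chi_d\ge x\sqrt d)$ when $x>1$, and for $P(\chi_d\le x\sqrt d)$ when $0<x<1$, is $x^de^{d(1-x^2)/2}$. This is at most $e^{-d(x-1)^2/2}$ because $x\le e^{x-1}$. Hence

$$P\big(|\chi_d-\sqrt d|>s\big)\le2e^{-s^2/2}. \tag{6}$$

Multiply $G$ on the right by the reflection taking its first row to $(\alpha_1,0,\dots,0)$, where $\alpha_1\ge0$. Then apply to rows $2,\dots,k$ the reflection taking the rest of the first column to $(\gamma_1,0,\dots,0)^\top$, where $\gamma_1\ge0$. Each reflection depends only on the vector it aligns, which is independent of the other entries it acts on. The lower right $(k-1)\times(m-1)$ block is therefore again standard Gaussian.

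Repeating on that block turns $G$ into $[L\ \ 0]$ without changing its singular values. Here $L$ is a $k\times k$ lower bidiagonal matrix, with diagonal entries $\alpha_i\sim\chi_{m-i+1}$ and subdiagonal entries $\gamma_i\sim\chi_{k-i}$. Set $\gamma_0=\gamma_k=0$. By Eq (6) and a union bound, with the stated probability we have, for all $i$,

$$|\alpha_i-\sqrt{m-i+1}|\le s,\qquad \gamma_i\le\sqrt{k-i}+s.$$

On this event, $\|L\|_2\le\max_i\alpha_i+\max_i\gamma_i\le\sqrt m+\sqrt k+2s$. For a unit vector $x$, the inequality $2|x_ix_{i+1}|\le x_i^2+x_{i+1}^2$ gives

$$\|Lx\|_2\ge x^\top Lx\ge\min_i\Big(\alpha_i-\frac{\gamma_{i-1}+\gamma_i}2\Big)\ge\min_i\big(\sqrt{m-i+1}-\sqrt{k-i+1}\big)-2s.$$

Since $k\le m$, the last minimum is attained at $i=1$ and equals $\sqrt m-\sqrt k$. $\square$

These two lemmas yield the theorem.

*Proof of Theorem 1.* Write $X_t=\Sigma^{1/2}G_t$ with $G_t$ standard Gaussian. Let $G$ be the $p\times T$ matrix with columns $G_tb_t/\|b_t\|_2$. Conditionally on $b_1,\dots,b_T$, these columns are independent $\mathcal N(0,I)$ vectors, so $G$ is standard Gaussian. Consider three events.

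- (a) $\sigma_{\min}(G_t)\ge(1-\frac1{\sqrt2}-\frac1{18})\sqrt n\ge\sqrt{n/18}$ for all $t$. By $n\ge2p$ and Lemma 2 with $s=\sqrt n/36$, this fails with probability at most $4pTe^{-n/2592}$.
- (b) $\|G\|_2\le6\sqrt{p+T}\,n^{1/4}$. By Lemma 2 for $G$ or $G^\top$ with $s=2\sqrt{p+T}\,n^{1/4}$, this fails with probability at most $2(p+T)e^{-2(p+T)\sqrt n}\le e^{-(p+T)\sqrt n}$.
- (c) $\|b_t\|_2\le2\sigma_w\sqrt n$ for all $t$. By Eq (6), this fails with probability at most $2Te^{-n/2}$.

All three hold with at least the probability in Eq (2), and we now assume that they do. Define

$$Q=\frac1n\sum_t\|X_t^\top\Delta_t\|_2^2,\qquad Z=\frac2n[X_1b_1,\dots,X_Tb_T]=\frac2n\,\Sigma^{1/2}G\,\mathrm{diag}(\|b_t\|_2),$$

where $\Delta_t$ is column $t$ of $\Delta$. Event (a) gives $Q\ge\sigma_{\min}(\Sigma)\|\Delta\|_F^2/18$. Events (b) and (c) give $\|Z\|_2\le\lambda_0$, so

$$\langle Z,\Delta\rangle\le(\lambda_1+\lambda_2)\|\Delta\|_*\le R(\Delta).$$

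For $\theta\in[0,1]$, expanding the loss and using the convexity of $R$ gives

$$F(\hat W)\le F(W^*+\theta\Delta)\le F(W^*)+\theta^2Q-\theta\langle Z,\Delta\rangle+\theta\big(R(\hat W)-R(W^*)\big).$$

Equality holds throughout at $\theta=1$, so the derivative of the right side there is at most zero. Together with Lemma 1, this yields

$$\begin{aligned}\frac{\sigma_{\min}(\Sigma)}9\|\Delta\|_F^2\le2Q&\le\langle Z,\Delta\rangle+R(W^*)-R(\hat W)\\&\le R(\Delta)+R(W^*)-R(W^*+\Delta)\\&\le(2\lambda_1\sqrt r+2\lambda_2\sqrt q)\,\|\Delta\|_F .\end{aligned}$$

This proves Eq (3). Eq (4) follows because $2\cdot9\cdot24=432$. $\square$

### 7.2 Proof of Theorem 2

*Proof.* Let $x^\top$ be the first row of $X_1$, and let $\rho=y_1-X_1^\top\hat w_1$. Suppose that $\|\Delta\|_F\le K\lambda$ and $\|b_1\|_2^2\le\nu\lambda^2$. Then $\hat w_{11}\ge\lambda>0$, and stationarity in this coordinate gives $x^\top\rho=\nu\lambda/2$.

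Because $\lambda_1=0$, the objective separates over the tasks. Comparing the first task's objective at $\hat w_1$ and at $w_1^*$ gives

$$\|\rho\|_2^2\le\|b_1\|_2^2+\nu\lambda\big(\|w_1^*\|_1-\|\hat w_1\|_1\big)\le(K+1)\nu\lambda^2 .$$

By Cauchy–Schwarz, $\|x\|_2^2\ge\nu/(4K+4)$.

Consequently, $\|\Delta\|_F>K\lambda$ whenever $\|b_1\|_2^2\le\nu\lambda^2$ and $\|x\|_2^2<\nu/(4K+4)$. These two events are independent. The first has probability at least $1/2$ by Markov's inequality, since $\mathbb E\|b_1\|_2^2=n\sigma_w^2\le\nu\lambda^2/2$. As $\|x\|_2\sim\chi_n$, the claim follows. $\square$
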